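# THE NUMBER OF CLASSIFIERS NEEDED TO APPROXIMATE THE PARETO SET OF THE MULTIOBJECTIVE MULTICLASS SUPPORT VECTOR MACHINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multiobjective hard-margin support vector machine for $k$ classes has $N=k(k-1)/2$ objectives, the geometric margins of the pairs of classes. We ask how many classifiers are needed so that every attainable margin vector with entries at least $\gamma$ is matched by one of them, in all entries, within a fixed factor $\alpha>1$. We take the worst case over data in the unit ball, with any dimension and any number of patterns. When $k$ is large and $\gamma$ is small in terms of $\alpha$, we show that this number is
$$\Bigl(\ln\frac1\gamma\Bigr)^{k-2}\exp\Bigl(\Theta\Bigl(\frac{k}{\gamma^2}\ln(1+k\gamma^2)\Bigr)\Bigr).$$
If $k\to\infty$ and $k\gamma^2\to0$, the second factor is $(\alpha/(\alpha-1))^{(1+o(1))N}$. For each fixed $k\ge3$, the number has order $(\ln(1/\gamma))^{k-2}$ as $\gamma\to0$, whereas the general bound for $N$ objectives has exponent $N-1$. The lower bounds come from explicit data sets and apply to every method of listing solutions.

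**Key words:** *multiclass classification, support vector machine, geometric margin, approximate Pareto set, lower bound*

**Mathematics Subject Classification:** *62H30, 90C29, 90C32*

## 1 Introduction

A piecewise linear classifier for $k$ classes has one geometric margin for each of the $N=k(k-1)/2$ pairs of classes. Tatsumi, Hayashida, Kawachi and Tanino [11] introduced a multiobjective support vector machine (SVM) that maximizes all of them. Later developments are surveyed in [12], and a related model based on the smallest margin is studied in [9]. Under closedness and boundedness assumptions, it is proved in [11] that every Pareto optimal solution can be obtained from a second-order cone program with suitable ε-constraint parameters. That paper proposes exploring the various Pareto optimal solutions as a further task. Since each choice of parameters yields one classifier, the cost of this task depends on how many substantially different solutions there are.

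The standard measure of this quantity is the size of a smallest approximate Pareto set, due to Papadimitriou and Yannakakis [10]. Suppose that the objectives lie in $[\gamma,1]$, and put $L=\ln(1/\gamma)$. Their grid construction shows that $(1+L/\ln\alpha)^{N-1}$ solutions approximate all others within a factor $\alpha$, and the exponent $N-1$ is optimal for general problems [3]. For convex compact sets of objective vectors, Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [6] recently obtained bounds that do not depend on $L$. Geometric margins, however, are ratios, and their attainable set need not be convex. We know of no earlier lower bound for the model of [11], and of no upper bound better than the grid bound.

In this paper, we determine the worst-case size for each fixed $\alpha>1$, over data in the unit ball of any dimension. For $k$ large and $\gamma$ small in terms of $\alpha$, it is $L^{k-2}\exp(\Theta(\Psi))$, where
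$$\Psi:=\frac{k}{\gamma^2}\ln(1+k\gamma^2).$$
Three cases show how far the grid search can be improved.

* For fixed, sufficiently small $\gamma$, the size is $k^{\Theta(k)}$. The grid bound is $\exp(\Theta(k^2))$.
* If $k\to\infty$ and $k\gamma^2\to0$, the size is $L^{k-2}(\alpha/(\alpha-1))^{(1+o(1))N}$. Thus, even if half of every margin may be lost, $2^{(1-o(1))N}$ classifiers can be necessary. This happens on data with $O(k^3)$ patterns.
* For every fixed $k\ge3$, the size is $\Theta(L^{k-2})$ as $\gamma\to0$. Hence the exponent in [10] can be lowered to $k-2$ and no further, and the independence of $L$ proved in [6] does not extend to this model.

The upper bounds use a metric compression theorem of Indyk and Wagner [7] and two classical results [5, 8]. Other borrowed ideas are credited where they occur. A function of the same shape as $\Psi$ appears in the work of Alon and Klartag [1] on compressing inner products.

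Section 2 gives the definitions. We prove upper bounds in Section 3, construct examples in Section 4, and combine the two in Section 5. Section 6 concludes.

## 2 Multiclass Classification

### 2.1 Multiobjective Model

Let $K=\{1,\dots,k\}$ with $k\ge3$, and let $E$ be the set of its $N$ unordered pairs. A data set $D$ consists of finitely many patterns $x^i\in\mathbb R^n$ with $\|x^i\|\le1$, whose indices are partitioned into nonempty classes $I_p$, $p\in K$. Inequalities between vectors are componentwise, and $\mathbf e_p$ denotes the $p$th unit vector of $\mathbb R^k$.

A *machine* is a tuple $z=(z^p)_{p\in K}$ with $z^p=(w^p,b^p)\in\mathbb R^n\times\mathbb R$. We write $z^{pq}=z^p-z^q=(w^{pq},b^{pq})$ and $z^{pq}(x)=w^{pq}\cdot x+b^{pq}$. For $e=\{p,q\}$ with $p<q$, we write $z^e=z^{pq}$, and likewise for other tuples. The function
$$\sigma_{pq}(z):=\min\Bigl\{\min_{i\in I_p}z^{pq}(x^i),\ \min_{i\in I_q}z^{qp}(x^i)\Bigr\}$$
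is concave. The machines that classify $D$ correctly form the set $F:=\{z\mid\sigma_e(z)>0,\ e\in E\}$. Up to positive scaling of $z$, the model of [11] is
$$\text{(M1)}\qquad \max_{z\in F}\ d(z),\qquad d_e(z):=\frac{\sigma_e(z)}{\|w^e\|},\quad e\in E.$$
For $z\in F$, each discriminant hyperplane separates two points of the unit ball. Therefore
$$w^e\ne0,\qquad |b^e|\le\|w^e\|,\qquad d_e(z)\le1.\tag{2.1}$$

### 2.2 Approximate Pareto Sets

We say that a vector $y'$ *$\alpha$-covers* a vector $y$ if $\alpha y'\ge y$. For machines, the term refers to their margin vectors. For $0<\gamma<1$, put
$$F_\gamma:=\{z\in F\mid d_e(z)\ge\gamma,\ e\in E\}.$$
Let $M_\alpha(D,\gamma)$ be the least size of a subset of $F$ such that each machine in $F_\gamma$ is $\alpha$-covered by a member of the subset. We study
$$M_\alpha(k,\gamma):=\sup\{M_\alpha(D,\gamma)\mid D\text{ has }k\text{ classes}\}.$$

Any method that obtains one machine from each scalarized problem needs at least $M_\alpha(D,\gamma)$ problems to produce such a cover. Conversely, given a member of a cover, we can use its margins as the parameters of the ε-constraint problem (ε-P) of [11]. Every optimal solution of that problem is at least as good in all margins. Thus, when these problems attain their optima, $M_\alpha(D,\gamma)$ is exactly the number of parameter settings that the ε-constraint method needs.

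Since $\ln(1+x)/x$ is decreasing and at most $1$ for $x>0$, we have
$$k\ln(1+k)\le\Psi\le k^2,\qquad\text{and}\qquad\Psi\ge k^2\ln2\ \text{ if }k\gamma^2\le1.\tag{2.2}$$

## 3 Upper Bounds

### 3.1 Reduction to Convex Problems

If upper bounds on the denominators $\|w^e\|$ are prescribed, (M1) leads to a convex problem. For a positive vector $\rho\in\mathbb R^E$, define
$$Z_\rho:=\{z\mid z^k=0,\ \|w^e\|\le\rho_e,\ |b^e|\le\rho_e,\ e\in E\},\qquad \sigma^\rho_e(z):=\sigma_e(z)/\rho_e,$$
$$Y_\rho:=\{y\in\mathbb R^E\mid 0\le y\le\sigma^\rho(z)\text{ for some }z\in Z_\rho\}.$$
Both sets are compact and convex. If $y\in Y_\rho$ is positive, a corresponding $z$ belongs to $F$ and satisfies $d(z)\ge y$.

We show that few vectors $\rho$ suffice. The first step closes large gaps between the scales of a machine, in the spirit of the path compression in [7].

Let $z\in F$. Take a minimum spanning tree of the points $w^1,\dots,w^k$, and number its edges so that their lengths satisfy $r_1\le\dots\le r_{k-1}$. Let $j(e)$ be the largest edge number on the tree path joining the two classes of $e$. Minimality of the tree and the triangle inequality give
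$$r_{j(e)}\le\|w^e\|\le k\,r_{j(e)}.\tag{3.1}$$
For $G>1$, define multipliers by
$$\lambda_1r_1=1,\qquad\lambda_{j+1}r_{j+1}=\lambda_jr_j\min\{G,\ r_{j+1}/r_j\},$$
and put $\lambda_e:=\lambda_{j(e)}$. Let $\tilde z$ be the machine with $\tilde z^k=0$ whose difference along the $j$th tree edge is $\lambda_j$ times that of $z$.

**Lemma 3.1.** *For every $e\in E$, we have $1\le\lambda_e\|w^e\|\le kG^{k-2}$ and*
$$\max\{\|\tilde w^e-\lambda_ew^e\|,\ |\tilde b^e-\lambda_eb^e|\}\le\frac kG\,\lambda_e\|w^e\|.$$

*Proof.* The sequence $\lambda_jr_j$ is nondecreasing and lies in $[1,G^{k-2}]$. Together with (3.1), this gives the first assertion.

The sequence $\lambda_j$ is nonincreasing. If $i<j$ and $\lambda_i\ne\lambda_j$, then the minimum in the definition equals $G$ at some step between $i$ and $j$. In that case $\lambda_ir_i\le\lambda_jr_j/G$. Hence, for all $i\le j$,
$$0\le(\lambda_i-\lambda_j)r_i\le\lambda_jr_j/G.$$
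Take $j=j(e)$ and sum over the edges $i$ of the tree path. By (3.1), this proves the estimate for $w$, and by (2.1) it also proves the estimate for $b$. □

We use the following counting form of the metric compression theorem.

**Theorem 3.2** ([7, Theorem 1.2]). *For $0<\eta<1$ and $\Phi\ge4$, there is a list of $\exp(O(\eta^{-2}k\ln k+k\ln\ln\Phi))$ vectors in $\mathbb R^E$ with the following property. For any $k$ points of a Euclidean space with distances in $[1,\Phi]$, some vector of the list gives all the distances with relative error at most $\eta$.*

**Lemma 3.3.** *For each $\beta>1$ there is a constant $C$ such that, for all $D$ and $\gamma\le1/3$, the set $d(F_\gamma)$ is contained in a union of at most $k^{Ck}L^{k-2}$ sets $\beta Y_\rho$.*

*Proof.* Choose $0<\eta\le1/2$ with $(1-\eta)^7\ge1/\beta$, and let $z\in F_\gamma$. We apply Lemma 3.1 twice to $z$, using the same numbered tree.

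First, take $G_1=2k/(\eta\gamma)$. This gives multipliers $\lambda_j$ and a machine $\tilde z$. Since $\|x^i\|\le1$ and $d_e(z)\ge\gamma$,
$$\|\tilde w^e\|\le(1+\eta)\lambda_e\|w^e\|,\qquad\sigma_e(\tilde z)\ge(1-\eta)\lambda_e\|w^e\|\,d_e(z).\tag{3.2}$$

Next, take $G_0=k/\eta$. This gives multipliers $\hat\lambda_j$ and a machine $\hat z$. The distances $\|\hat w^e\|$ approximate $\hat\lambda_e\|w^e\|$ with relative error at most $\eta$, so they lie in $[1/2,\ 2kG_0^{k-2}]$. By Theorem 3.2, after scaling by $2$, they are approximated with relative error at most $\eta$ by a vector $\pi$ from a fixed list of $k^{O(k)}$ vectors. Here the constants depend only on $\eta$.

The ratios $\lambda_j/\hat\lambda_j$ lie in $[1,G_1^{k-2}]$, and the first equals $1$. Round them up to integer powers $\mu_j$ of $1+\eta$, and set
$$\rho_e:=(1+\eta)(1-\eta)^{-2}\mu_{j(e)}\pi_e.$$
Then
$$1+\eta\le\frac{\rho_e}{\lambda_e\|w^e\|}\le\frac{(1+\eta)^4}{(1-\eta)^2}.$$
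By (3.2) and (2.1), we obtain $\tilde z\in Z_\rho$ and $\sigma^\rho(\tilde z)\ge(1-\eta)^7d(z)$. Thus $d(z)\in\beta Y_\rho$.

The vector $\rho$ is determined by the numbered tree, by $\pi$, and by $\mu_2,\dots,\mu_{k-1}$. There are at most $k^{2k}$ numbered trees. Each $\mu_j$ takes $O(k\ln G_1)=O(Lk\ln k)$ values. The stated count follows. □

### 3.2 Covers of the Convex Sets

We cover $Y_\rho$ in two ways. The first combines the ε-net theorem with the volume argument used by Blum and Kalai [4] for portfolios.

**Theorem 3.4** ([5], applied to orthants, whose VC dimension is $N$). *Let $P$ be a probability measure on $\mathbb R^N$ and let $0<\varepsilon<1$. With positive probability, a sample of $O((N/\varepsilon)\ln(2/\varepsilon))$ independent points meets every orthant $\{y'\mid y'\ge y\}$ of measure at least $\varepsilon$.*

**Lemma 3.5.** *For $\beta>1$, the positive vectors of $Y_\rho$ are $\beta$-covered by at most $CN^2(\beta/(\beta-1))^N$ machines in $F$, where $C$ depends only on $\beta$.*

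*Proof.* If $Y_\rho$ contains a positive vector, it has positive volume. Let $P$ be the uniform distribution on it. For $y\in Y_\rho$, convexity gives
$$\beta^{-1}y+(1-\beta^{-1})Y_\rho\subset Y_\rho\cap\{y'\mid y'\ge y/\beta\}.$$
This orthant therefore has measure at least $(1-1/\beta)^N$, and Theorem 3.4 applies. Almost surely the sampled vectors are positive, so each is dominated by the margin vector of a machine in $F$. □

The second cover is much smaller when $k\gamma^2$ is large. It uses a greedy argument of the kind known from core-sets [2], in a norm adapted to $\rho$ by the theorem of Kiefer and Wolfowitz.

**Theorem 3.6** ([8]). *If finitely many vectors $a_e$ span a subspace of dimension $r$, there are weights $c_e\ge0$ with $\sum_ec_e=r$ such that $(a_{e'}\cdot u)^2\le\sum_ec_e(a_e\cdot u)^2$ for all $e'$ and all $u$.*

**Lemma 3.7.** *Let $\beta>1$, $\kappa=(1-1/\beta)/2$ and $S=\lceil4k/(\kappa^4\gamma^2)\rceil$. The vectors of $Y_\rho$ with all entries at least $\gamma$ are $\beta$-covered by at most $\binom{N+S}{S}$ machines in $F$.*

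*Proof.* Apply Theorem 3.6 to $a_{pq}=(\mathbf e_p-\mathbf e_q)/\rho_{pq}$, with $r=k-1$. On machines with $z^k=0$, define
$$\|z\|_*^2:=\sum_ec_e\|z^e\|^2/\rho_e^2.$$
Summing the inequality of that theorem over the $n+1$ coordinates gives $\|z^e\|\le\rho_e\|z\|_*$. Hence $\|\cdot\|_*$ is a Euclidean norm, and
$$|\sigma^\rho_e(z)-\sigma^\rho_e(z')|\le\sqrt2\,\|z-z'\|_*,\qquad\|z\|_*^2\le2k\qquad(z,z'\in Z_\rho).\tag{3.3}$$

Put $\delta=\kappa\gamma$. For an integer vector $\nu\ge0$ with $\delta\nu\in Y_\rho$, let $z(\nu)$ be the unique minimizer of $\|z\|_*$ subject to $z\in Z_\rho$ and $\sigma^\rho(z)\ge\delta\nu$.

Let $y\in Y_\rho$ have all entries at least $\gamma$, and start from $\nu=0$. While some pair satisfies $\sigma^\rho_e(z(\nu))<y_e/\beta$, pass to the vector $\nu'$ obtained by changing $\nu_e$ to $\lfloor y_e/\delta\rfloor$. We always have $\delta\nu'\le y$, so $z(\nu')$ is defined. Moreover,
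$$\sigma_e^\rho(z(\nu'))\ge\delta\nu'_e\ge(1-\kappa)y_e=y_e/\beta+\kappa y_e.$$
In particular, no pair is chosen twice. Since $z(\nu')$ lies in the convex set over which $z(\nu)$ has minimum norm, (3.3) yields
$$\|z(\nu')\|_*^2-\|z(\nu)\|_*^2\ge\|z(\nu')-z(\nu)\|_*^2\ge\tfrac12(\kappa y_e)^2\ge\tfrac12(\kappa\delta\nu_e')^2.$$
Summing over the steps, we find that the final vector satisfies
$$\sum_e\nu_e\le\sum_e\nu_e^2\le4k/(\kappa\delta)^2\le S.$$
Its machine $z(\nu)$ belongs to $F$ and $\beta$-covers $y$. There are $\binom{N+S}S$ nonnegative integer vectors with sum at most $S$. □

**Theorem 3.8.** *Let $1<\beta<\alpha$. There are constants $C=C(\alpha,\beta)$ and $C'=C'(\alpha)$ such that, for all $k\ge3$ and $\gamma\le1/3$,*
$$M_\alpha(k,\gamma)\le k^{Ck}L^{k-2}\Bigl(\frac\beta{\beta-1}\Bigr)^N\qquad\text{and}\qquad M_\alpha(k,\gamma)\le L^{k-2}\exp(C'\Psi).$$

*Proof.* The first bound follows from Lemma 3.3 with the factor $\alpha/\beta$ and Lemma 3.5 with the factor $\beta$. Taking $\beta=\sqrt\alpha$ and using (2.2), we obtain the second bound when $k\gamma^2\le1$.

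If $k\gamma^2>1$, use Lemmas 3.3 and 3.7 with the factor $\sqrt\alpha$, replacing $\gamma$ by $\gamma/\sqrt\alpha$ in the latter. Then $k/\gamma^2\le S=O(k/\gamma^2)$, and
$$\ln\binom{N+S}S\le S\bigl(1+\ln(1+N/S)\bigr)=O(\Psi).$$
The factor $k^{Ck}$ is absorbed by (2.2). □

## 4 Examples

Throughout this section, $\alpha>1$ and $0<\xi\le1/20$ are fixed.

### 4.1 Two Lemmas

It is convenient to describe the examples by conditions that concern only one pair of classes at a time. A *configuration* is a tuple $v=(v^p)_{p\in K}$ of points of a Euclidean space. A *test* on the pair $\{p,q\}$ is a linear function $\varphi\cdot v^{pq}$, and we call $\varphi$ its vector. A *test system* is a finite family of tests with at least one on each pair.

Let $\tau_e(v)$ be the least value of a test on $e$. We call $v$ *admissible* if all $\tau_e(v)$ are positive, and then put $\theta_e(v):=\tau_e(v)/\|v^e\|$. Covering between configurations refers to the vectors $\theta(v)$.

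**Lemma 4.1.** *Let $H\ge1$, and suppose that all test vectors have norm at most $H$. Let $\mathcal V$ be a family of configurations with $1\le\|v^e\|\le H$ and $\tau_e(v)\ge\tau_0>0$ for all $e$. Suppose that at least $M_0$ admissible configurations are needed to $(1+\xi)\alpha$-cover $\mathcal V$. Then there is a data set $D$, with two patterns per test, such that*
$$M_\alpha(D,\gamma)\ge M_0\qquad\text{for all }\gamma\le\frac{\xi\tau_0}{12H^3}.$$

*Proof.* Put $\delta=\xi/(3H^2)$. For each test $\varphi\cdot v^{pq}$, place
$$\tfrac12(\mathbf e_p+\mathbf e_q,\ \delta\varphi)\ \text{ in class }p,\qquad\tfrac12(\mathbf e_p+\mathbf e_q,\ -\delta\varphi)\ \text{ in class }q.$$
These patterns lie in the unit ball.

Let $z\in F$, and let $v^p$ be the second block of $w^p$. Averaging the values of $z^{pq}$ and $z^{qp}$ at the two respective patterns of a test gives
$$\sigma_e(z)\le\tfrac\delta2\tau_e(v).\tag{4.1}$$
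Thus $v$ is admissible and $d(z)\le\frac\delta2\theta(v)$.

Conversely, for $v\in\mathcal V$, take $w^p=(2\delta H^2\mathbf e_p,\ v^p)$ and $b^p=0$. Let $x$ be a pattern of class $p$ arising from a test on $\{p,q\}$. Then $z^{pq}(x)$ is $\delta/2$ times the value of that test. For $r\ne p,q$,
$$z^{pr}(x)\ge\delta H^2-\tfrac\delta2H^2\ge\tfrac\delta2\tau_{pr}(v).$$
Therefore $\sigma(z)=\frac\delta2\tau(v)$. Also $\|w^e\|\le\|v^e\|+2\sqrt2\,\delta H^2\le(1+\xi)\|v^e\|$, so
$$d_e(z)\ge\frac{\delta\,\theta_e(v)}{2(1+\xi)}\ge\frac{\xi\tau_0}{12H^3}\ge\gamma.$$
Consequently, the second blocks of any $\alpha$-cover of $F_\gamma$ form a $(1+\xi)\alpha$-cover of $\mathcal V$. □

The next lemma produces the base $\alpha/(\alpha-1)$. The distribution in its proof is known from Verdú's analysis of the exponential noise channel [13].

For $X\in\mathbb R^E$, write $\bar X_p=\frac1{k-1}\sum_{q\ne p}X_{pq}$. We call $X\ge0$ *typical* if, for every $p\in K$,
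$$|\bar X_p-1|\le\xi,\qquad\sum_{q\ne p}X_{pq}^2\le3\alpha k.$$
A typical vector satisfies $|\sum_eX_e-N|\le\xi N$. Let $Q$ be the least size of a set of nonnegative vectors, each with coordinate sum at most $(1+20\xi)\alpha N$, such that every typical vector is dominated by one of them. Since the all-ones vector is typical, $Q\ge1$.

**Lemma 4.2.** *If $k$ is large enough in terms of $\alpha$ and $\xi$, then*
$$Q\ge\frac12\Bigl(\frac\alpha{\alpha-1}\Bigr)^N\exp\Bigl(-\frac{21\xi N}{\alpha-1}\Bigr).$$

*Proof.* Choose the $X_e$ independently. Each is $0$ with probability $1-1/\alpha$, and is otherwise exponentially distributed with mean $\alpha$. Then $\mathbb EX_e=1$ and $\mathbb EX_e^2=2\alpha$. By Markov's inequality for fourth central moments, each of the $2k$ conditions above fails with probability $O(k^{-2})$. Hence $X$ is typical with probability at least $1/2$ for large $k$.

Put $\mu=1/(\alpha-1)$, so that $\mu-1/\alpha=\mu/\alpha$. For $y\ge0$,
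$$\mathbb E\bigl[\mathbf 1_{X_e\le y}\exp(\mu X_e)\bigr]=1-\frac1\alpha+\frac1{\alpha^2}\int_0^y\exp(\mu x/\alpha)\,dx=\Bigl(1-\frac1\alpha\Bigr)\exp(\mu y/\alpha).$$
Thus, if $Y\ge0$ has coordinate sum at most $(1+20\xi)\alpha N$, then
$$\Pr\Bigl(X\le Y,\ \sum_eX_e\ge(1-\xi)N\Bigr)\le\Bigl(1-\frac1\alpha\Bigr)^N\exp\bigl(\mu(1+20\xi)N-\mu(1-\xi)N\bigr).$$
A union bound completes the proof. □

### 4.2 Example 1: Trade-offs on One Scale

Let $0<\kappa\le\xi/2$. Take an orthonormal basis $f_{pq}$, $p<q$, of $\mathbb R^N$, and put
$$f_{qp}=-f_{pq},\qquad g_p=\sum_{q\ne p}f_{pq},\qquad h_{pq}=f_{pq}-\frac{g_p-g_q}k.$$
We have $g_p\cdot g_p=k-1$ and $g_p\cdot g_q=-1$ for $p\ne q$. It follows that $h_{pq}$ is the orthogonal projection of $f_{pq}$ onto $\{g_1,\dots,g_k\}^\perp$. In particular, $\sum_{q\ne p}h_{pq}=0$.

Configurations have the form $v^p=(u^p,s^p)\in\mathbb R^k\times\mathbb R^N$. Write $a_{pq}=\frac12(\mathbf e_p-\mathbf e_q)\cdot u^{pq}$. The tests on $\{p,q\}$ are
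$$\xi a_{pq}\pm\bigl(u^{pq}-a_{pq}(\mathbf e_p-\mathbf e_q)\bigr)_r,\qquad r\in K,\tag{4.2}$$
$$\kappa a_{pq}+h_{pq}\cdot s^{pq}.\tag{4.3}$$
There are $O(k^3)$ tests, and their vectors have norm at most $2$.

**Lemma 4.3.** (a) *Every admissible configuration satisfies*
$$\sum_e\theta_e(v)\le\frac{\kappa N}{\sqrt2(1-6\xi)},\qquad\bigl|\{e\mid\theta_e(v)\ge2\kappa\}\bigr|\le\frac k{\kappa^2}.$$

(b) *Let $y\in\mathbb R^E$ be nonnegative, with $\sum_{q\ne p}y_{pq}^2\le(\xi/4)^2$ for all $p$. Then there is a configuration $v(y)$ with*
$$\tau_{pq}(v(y))=\kappa+y_{pq}-\frac{\bar y_p+\bar y_q}2,\qquad\sqrt2\le\|v(y)^{pq}\|\le\sqrt2(1+\xi).$$

*Proof.* (a) The tests (4.2) imply that all $a_e$ are positive. Let $a$ be the largest of them. For distinct $p,q,r$, the $p$th coordinate of the identity $u^{pq}-u^{pr}=u^{rq}$, together with (4.2), gives $|a_{pq}-a_{pr}|\le3\xi a$. Any two pairs are linked by at most two such comparisons. Hence
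$$\|v^e\|\ge\sqrt2\,a_e\ge\sqrt2(1-6\xi)a.\tag{4.4}$$
Since $\sum_eh_e\cdot s^e=\sum_ps^p\cdot\sum_{q\ne p}h_{pq}=0$, summing (4.3) gives $\sum_e\tau_e(v)\le\kappa Na$. This proves the first inequality.

Let $\Pi$ be the orthogonal projection onto the span of the vectors $s^{pq}$. Its rank is at most $k-1$. By (4.3) and (4.4), $\theta_e(v)\le\kappa+\|\Pi h_e\|$. The $h_e$ are the images of an orthonormal basis under an orthogonal projection, so $\sum_e\|\Pi h_e\|^2\le k-1$. This proves the second inequality.

(b) Put $c=k/(2(k-1))<1$, $u^p=\mathbf e_p$ and $s^p=c\sum_{q\ne p}y_{pq}f_{pq}$. Then $a_{pq}=1$, and all tests (4.2) have value $\xi$. Moreover,
$$f_{pq}\cdot s^{pq}=2cy_{pq},\qquad(g_p-g_q)\cdot s^{pq}=c\bigl((k-1)(\bar y_p+\bar y_q)+2y_{pq}\bigr).$$
Thus (4.3) has the stated value, which is at most $\xi/2+\xi/4<\xi$. The norm estimate follows from $\|s^p\|\le\xi/4$. □

The two inequalities in (a) give lower bounds in two different ranges of $\gamma$.

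**Theorem 4.4.** *There are positive constants $c,k_0,\gamma_0$, depending only on $\alpha$, such that $M_\alpha(k,\gamma)\ge\exp(c\Psi)$ for all $k\ge k_0$ and $\gamma\le\gamma_0$.*

*Proof.* Take $\xi=1/20$ and $c_1=(2\cdot10^6\alpha)^{-2}$, and put
$$\Delta=\lfloor c_1\min\{k,\gamma^{-2}\}\rfloor,\qquad\kappa=\frac1{320\alpha\sqrt\Delta}.$$
Choose $k_0$ and $\gamma_0$ so that $\Delta\ge8$.

For a graph $\Gamma\subset E$ of maximum degree at most $\Delta$, let $y$ equal $4\alpha\kappa$ on $\Gamma$ and $0$ elsewhere. Lemma 4.3(b) applies, and $\bar y_p\le4\alpha\kappa\Delta/(k-1)\le\kappa/2$. Hence $\tau_e(v(y))$ is at least $\kappa/2$ on all pairs and at least $4\alpha\kappa$ on $\Gamma$. Let $\mathcal V$ consist of these configurations. By the choice of $c_1$, we have $\gamma\le\kappa/3840$. We may therefore use Lemma 4.1 with $H=2$ and $\tau_0=\kappa/2$.

If an admissible $v'$ covers $v(y)$ within the factor $(1+\xi)\alpha$, then
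$$\theta_e(v')\ge\frac{4\kappa}{\sqrt2(1+\xi)^2}\ge2\kappa,\qquad e\in\Gamma.$$
By Lemma 4.3(a), all graphs covered by $v'$ lie in one set of at most $k/\kappa^2$ pairs.

Put $t=\lfloor k\Delta/8\rfloor$. Consider sequences of $t$ pairs, with repetition allowed, in which each class occurs at most $\Delta$ times. Each defines a graph as above. At any step in building such a sequence, at most $2t/\Delta\le k/4$ classes are exhausted, which leaves at least $k^2/8$ choices. There are thus at least $(k^2/8)^t$ sequences, and a single $v'$ covers at most $(k/\kappa^2)^t$ of them. Consequently,
$$M_\alpha(k,\gamma)\ge(k\kappa^2/8)^t\ge\bigl(2\max\{1,k\gamma^2\}\bigr)^t.$$
Here $t$ is at least a constant times $k\min\{k,\gamma^{-2}\}$. The assertion follows directly if $k\gamma^2\ge1$, and from $\Psi\le k^2$ otherwise. □

**Theorem 4.5.** *If $\gamma\le\xi^3/(384\sqrt{3\alpha k})$, then $M_\alpha(k,\gamma)\ge Q$.*

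*Proof.* Put $\kappa=\xi/(4\sqrt{3\alpha k})$. For a typical $X$, apply Lemma 4.3(b) to $y=(1-2\xi)\kappa X$. Since $(1-2\xi)(1+\xi)\le1-\xi$,
$$\tau_e(v(y))\ge\kappa\bigl((1-2\xi)X_e+\xi\bigr).$$
If an admissible $v'$ covers $v(y)$ within the factor $(1+\xi)\alpha$, then
$$X\le\frac{\sqrt2(1+\xi)^2\alpha}{(1-2\xi)\kappa}\,\theta(v').$$
By Lemma 4.3(a), the coordinate sum of the right-hand side is at most
$$\frac{(1+\xi)^2\alpha N}{(1-2\xi)(1-6\xi)}\le\frac{\alpha N}{1-10\xi}\le(1+20\xi)\alpha N.$$
At least $Q$ configurations are therefore needed. Apply Lemma 4.1 with $H=2$ and $\tau_0=\xi\kappa$. □

### 4.3 Example 2: Trade-offs on Many Scales

Next, we force the same trade-off to recur for many different choices of the denominators. Let $\ell\ge1$ be an integer, and put
$$B=1+\frac{2\alpha kN}{\xi^2},\qquad J=k\ell,\qquad U=B^J.$$
We use variables $t$, $m_e$ for $e\in E$, and $a_p,y_p$ for $1\le p<k$. For $p<q$, write $A_{pq}=a_p+\dots+a_{q-1}$. Consider the linear inequalities
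$$Nt-\sum_em_e>0,\qquad2a_p-t>0,\qquad\sum_py_p-(J-\xi)t>0,\tag{4.5}$$
$$a_p-B^j\bigl((1-\xi)t+(B-1)(y_p-jt)\bigr)>0,\qquad j=0,\dots,J,\tag{4.6}$$
where $1\le p<k$. When $t=1$, (4.6) bounds $y_p$ by a piecewise linear approximation of $\log_Ba_p$. The last inequality of (4.5) then prevents all the $a_p$ from being small together.

Let $\mathcal I$ be the set of integer vectors $i=(i_1,\dots,i_{k-1})$ with sum $J$ and with $1\le i_p\le\ell$ for $p\le k-2$. It has $\ell^{k-2}$ members, and all their entries lie in $[1,J]$. For $i\in\mathcal I$ and typical $X$, define the *target* $(i,X)$ by
$$t=1,\qquad y_p=i_p,\qquad a_p=B^{i_p},\qquad m_e=(1-3\xi)X_e+\xi.$$
At a target we have $\sum_em_e\le(1-\xi)N$. Also $B^h\ge1+(B-1)h$ for every integer $h$. Hence every left-hand side in (4.5) and (4.6) is at least $\xi$ at every target.

**Lemma 4.6.** *There are a system of $O(k^3\ell)$ tests, with vectors of norm at most $U^{10}$, and a linear map from configurations to the variables $(t,m,a,y)$, with the following properties.*

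(a) *If $v$ is admissible, its image satisfies (4.5) and (4.6), and $\tau_e(v)\le m_e$ and $\|v^e\|\ge U^8A_e$ for all $e$.*

(b) *Every target is the image of a configuration with $\tau_e(v)=m_e$ and $\|v^e\|\le(1+\xi)U^8A_e\le U^{10}$ for all $e$.*

*Proof.* Multiply the left-hand sides of (4.5) and (4.6) by $kN/\xi$, and let $\mathcal G$ be the resulting family of linear forms. It has $O(k^2\ell)$ members. The numbers of variables and of forms are each at most $U$, and all coefficients are at most $U^3$ in absolute value. At a target, every variable lies in $[0,U]$ and every form is at least $kN$.

The configuration space has a coordinate $[0]$, one coordinate for each of the variables $t,y_p,m_e$, and one coordinate $[g]$ for each $g\in\mathcal G$. Define the linear map by
$$a_p=U^{-8}v^{p,p+1}[0],\qquad t=v^{12}[t],\qquad y_p=v^{12}[y_p],\qquad m_e=v^e[m_e].$$
Expanding $v^{pq}=\sum_{r=p}^{q-1}v^{r,r+1}$, we can write each form as
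$$g=\sum_{r=1}^k\varphi_{gr}\cdot v^{r,r+1},$$
where class $k+1$ means class $1$ and $\varphi_{gk}=0$. The vectors $\varphi_{gr}$ have norm at most $U^4$ and vanish on the coordinates indexed by $\mathcal G$. The tests are $m_e$ on each pair $e$, together with
$$\varphi_{gr}\cdot v^{r,r+1}+v^{r,r+1}[g],\qquad g\in\mathcal G,\ r\in K.\tag{4.7}$$
For fixed $g$, the tests (4.7) sum to $g$, because their last terms cancel around the cycle. Together with the definitions of $m_e$ and $a_p$, this proves (a).

Given a target, put
$$v^p[0]=U^8(a_p+\dots+a_{k-1}),\quad v^1[t]=1,\quad v^1[y_p]=i_p,\quad v^p[m_{pq}]=m_{pq}\ \ (p<q),$$
and set the other entries in these coordinates to zero. Then $|\varphi_{gr}\cdot v^{r,r+1}|\le U^5$. Choose the remaining coordinates so that
$$v^{r,r+1}[g]=g/k-\varphi_{gr}\cdot v^{r,r+1}.$$
This is possible because the prescribed differences sum to zero around the cycle. Every test (4.7) now has value $g/k\ge N\ge m_e$, so $\tau_e(v)=m_e$.

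Outside the coordinate $[0]$, the vector $v^e$ has at most $2U$ entries, each at most $2kU^5$ in absolute value. This part has norm at most $4kU^6\le\xi U^8$. Since $1\le A_e\le kU$, (b) follows. □

**Theorem 4.7.** *Put $L_0=31k\ln B$. If $L\ge L_0$, then $M_\alpha(k,\gamma)\ge\lfloor L/L_0\rfloor^{k-2}Q$.*

*Proof.* Take $\ell=\lfloor L/L_0\rfloor$, and let $\mathcal V$ consist of the configurations in Lemma 4.6(b). Then $\gamma\le U^{-31}\le\xi^2/(12U^{30})$, so Lemma 4.1 applies with $H=U^{10}$ and $\tau_0=\xi$.

Let $v'$ be admissible, with image $(t',m',a',y')$. Then $m'>0$, and hence $t'>0$ by (4.5). Scaling does not change $\theta(v')$, so we may assume that $t'=1$. Then $\sum_em'_e<N$. Suppose that $v'$ covers the configuration of the target $(i,X)$ within the factor $(1+\xi)\alpha$. Lemma 4.6 gives
$$\frac{m_e}{A_e}\le(1+\xi)^2\alpha\,\frac{m'_e}{A'_e},\qquad e\in E.\tag{4.8}$$

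First, we show that $v'$ determines $i$. For $e=\{p,p+1\}$, (4.8) yields $a'_p\le(2\alpha N/\xi)B^{i_p}$. By (4.6) with $j=i_p$,
$$y'_p-i_p<\frac{2\alpha N}{\xi(B-1)}=\frac\xi k\qquad\text{for all }p.$$
The last inequality of (4.5) and $\sum_pi_p=J$ now give $y'_p-i_p>-2\xi$. Thus $i_p$ is the integer nearest to $y'_p$.

Next, (4.6) with $j=i_p-1$ gives
$$a'_p>B^{i_p-1}\bigl(1-\xi+(B-1)(1-2\xi)\bigr)\ge(1-2\xi)B^{i_p}.$$
Hence $A'_e\ge(1-2\xi)A_e$ for all $e$, and (4.8) implies
$$X\le\frac{(1+\xi)^2\alpha}{(1-2\xi)(1-3\xi)}\,m'.$$
The right-hand side has coordinate sum at most $(1+20\xi)\alpha N$. Therefore each $i\in\mathcal I$ requires at least $Q$ configurations, and no configuration serves two different $i$. □

The data set in this example has $O(k^2L)$ patterns.

Neither example depends on the nonexistence of Pareto optimal solutions. In each, there is a constant $C$ such that $\tau_e(v)\le C\|v^{e'}\|$ for all admissible $v$ and all $e,e'$. In Example 1 this follows from $\tau_e\le\xi a_e$ and (4.4). In Example 2 it follows from $\tau_e<Nt$ and $A_{e'}>t/2$. By (4.1), the ratios $\|w^e\|/\|w^{e'}\|$ are then bounded on every $F_\gamma$. Normalizing by $z^k=0$ and $\max_e\|w^e\|=1$, we see that $d(F_\gamma)$ is compact. Thus every machine in $F$ is dominated by a Pareto optimal one, and the lower bounds remain valid if only the Pareto optimal members of $F_\gamma$ have to be covered.

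## 5 Size of Approximate Pareto Sets

We now combine the bounds. Recall that $L=\ln(1/\gamma)$, $N=k(k-1)/2$ and $\Psi=k\gamma^{-2}\ln(1+k\gamma^2)$.

**Theorem 5.1.** *Fix $\alpha>1$.*

(i) *There are positive constants $c,C,k_0,\gamma_0$, depending only on $\alpha$, such that for all $k\ge k_0$ and $\gamma\le\gamma_0$,*
$$L^{k-2}\exp(c\Psi)\le M_\alpha(k,\gamma)\le L^{k-2}\exp(C\Psi).$$

(ii) *For every $\varepsilon>0$ there are $k_1$ and $\delta>0$, depending only on $\alpha$ and $\varepsilon$, such that whenever $k\ge k_1$ and $k\gamma^2\le\delta$,*
$$\Bigl|\ln M_\alpha(k,\gamma)-(k-2)\ln L-N\ln\frac\alpha{\alpha-1}\Bigr|\le\varepsilon N.$$

(iii) *For every fixed $k\ge3$, $M_\alpha(k,\gamma)=\Theta(L^{k-2})$ as $\gamma\to0$.*

*Proof.* The upper bounds in (i) and (iii) follow from the second bound of Theorem 3.8 and from $\Psi\le k^2$. For the upper bound in (ii), use the first bound with $\beta$ close to $\alpha$, and note that $k\ln k=o(N)$.

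For the lower bounds, fix $\xi$ and suppose that $\gamma\le\xi^3/(384\sqrt{3\alpha k})$. Using Theorem 4.7 if $L\ge L_0$, and Theorem 4.5 otherwise, we obtain
$$M_\alpha(k,\gamma)\ge\Bigl(\frac L{2L_0}\Bigr)^{k-2}Q.$$
Since $Q\ge1$ and $L_0$ does not depend on $\gamma$, this proves (iii). Moreover, $(k-2)\ln(2L_0)=O(k\ln k)=o(N)$. Choosing $\xi$ with $21\xi/(\alpha-1)\le\varepsilon/2$ and applying Lemma 4.2, we obtain (ii).

Finally, take $\delta$ from (ii) with $\varepsilon=\frac12\ln\frac\alpha{\alpha-1}$. If $k\gamma^2\le\delta$, the lower bound in (i) follows from (ii) and $\Psi\le k^2\le3N$. If $k\gamma^2>\delta$, then $L\le\frac12\ln(k/\delta)$. By (2.2), we then have $(k-2)\ln L=o(\Psi)$ as $k\to\infty$, uniformly for $\gamma\le1/3$ in this range. The lower bound now follows from Theorem 4.4, with its constant halved. □

## 6 Conclusion

For a fixed accuracy $\alpha$ and data in the unit ball, we have determined the worst-case number of classifiers needed to represent the multiobjective multiclass SVM, in the ranges stated in Theorem 5.1. Although the model has $k(k-1)/2$ objectives, the logarithmic range of the margins enters only with exponent $k-2$. The remaining factor changes its behavior near $\gamma=k^{-1/2}$. Well above this value it is $\exp(o(k^2))$, and well below it, it grows by a factor $\alpha/(\alpha-1)$ per pair of classes, up to lower-order terms in the exponent. No choice of weights in Benson's method or of parameters in the ε-constraint method can produce a cover smaller than these lower bounds.

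The upper bounds count classifiers and make no claim about running time, and we have not tried to optimize the thresholds $k_0$ and $\gamma_0$. The dimension of our examples grows with $k$, and in Example 2 also with $L$. The worst-case size in a fixed dimension remains to be determined, as does its joint dependence on $k$ and $\alpha$ as $\alpha\to1$.
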